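# A short proof that Powell's basic method minimizes a positive definite quadratic when no search direction vanishes

Claude

*Autonomous unpublished manuscript*

Powell's basic procedure, with exact linear searches, finds the minimum of a positive definite quadratic in $n$ variables in $n$ iterations, provided that none of its new directions is zero. This is proved here without using conjugacy. A search is an affine map, and each new search sends two of the points that can still be reached to the same place, so the set of such points loses a dimension on every iteration. The conjugacy of the directions follows afterwards. The same proof finds the stationary point of an indefinite quadratic, provided that every search finds a strict maximum or minimum.

## 1. Introduction

The main theorem of Powell (1964, Sections 2 and 3) is that his basic procedure, applied to a quadratic in $n$ variables, generates mutually conjugate directions and reaches the minimum in $n$ iterations. His description takes the search directions to be linearly independent. Zangwill (1967) showed that independence can be lost and that the conclusion may then fail, so any proof needs a proviso. Ours, for a positive definite quadratic, is that no new direction is zero.

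Powell's proof rests on two auxiliary theorems. One says that a single pass through conjugate directions minimizes the function over the space that they span. The other says that the line joining the minima in two parallel spaces is conjugate to those spaces. An induction uses the two alternately, and the independence of non-zero conjugate vectors completes the argument. The later accounts known to me, including those of Brent (1973, Chapter 7) and Nocedal and Wright (2006, Section 9.4), follow this plan. The proof of termination below needs none of these steps. It uses only the fact that an affine map which is not one-to-one lowers dimension.

Shrinking subspaces are familiar in this subject. Hestenes and Stiefel (1952) and Hestenes (1980) describe conjugate direction methods by nested planes through the solution, and Kanemitsu, Miyakoshi and Shimbo (1982), of whose paper I have seen only the abstract, recast Powell's method in terms of conjugate hyperplanes. O'Leary (1995) and Vavasis (2008) explain the termination of other methods by subspaces of decreasing dimension. The step that I have not met elsewhere is to define the subspaces as images of the searches, and to obtain each loss of dimension from the collision of two points that the procedure has visited.

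Section 2 describes the procedure and Section 3 contains the whole proof. Section 4 examines the proviso, Section 5 gives an example, and Section 6 discusses what the argument uses. Powell's modified procedure and its determinant criterion (his Sections 4 and 5) are a separate matter and are not treated.

## 2. How the searches are made

Let
$$f(x)=x^TAx+b^Tx+c,\qquad g(x)=\nabla f(x)=2Ax+b,$$
where $A$ is a real symmetric $n\times n$ matrix. Directions $p$ and $q$ are *conjugate* if $p^TAq=0$.

A search from $x$ along $d$ moves to the point of the line $x+\lambda d$ at which $d^Tg=0$. Call the search *proper* if $d^TAd\ne0$, that is, if $f$ has a strict minimum or maximum on the line. When $A$ is positive definite this means only that $d\neq0$. A proper search ends at
$$S_d(x)=x-\frac{d^Tg(x)}{2\,d^TAd}\,d .$$
Thus $S_d$ is an affine map, it sends all the points of a line in the direction $d$ to one point, and it does not move a stationary point of $f$.

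The procedure starts from a point $x_0$ with the co-ordinate directions $e_1,\dots,e_n$. Each iteration drops the first direction of the list and appends a new one. For $k=1,\dots,n$, the $k$th iteration is therefore:

(i) From $x_{k-1}$, search in turn along $e_k,\dots,e_n,d_1,\dots,d_{k-1}$, arriving at $y_k$.

(ii) Set $d_k=y_k-x_{k-1}$.

(iii) From $y_k$, search along $d_k$, arriving at $x_k$.

(The last step of Powell's Section 2 has $p_0+\lambda(p_n-p_0)$ in place of $p_n+\lambda(p_n-p_0)$. His proof uses the minimum on the line, as we do.)

## 3. Proof that the stationary point is reached

**Theorem.** *Let $x^*$ be a stationary point of $f$, and suppose that the searches of the first $n$ iterations are proper. Then $x_n=x^*$, and $d_1,\dots,d_n$ are mutually conjugate. In particular, if $A$ is positive definite and no $d_k$ is zero, then $x_n$ is the minimum of $f$.*

*Proof.* Holding the directions fixed, let $V_k$ be the set of points that can be reached, from any start whatever, by searching along $d_1,\dots,d_k$ in turn:
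$$V_0=\mathbb R^n,\qquad V_k=S_{d_k}(V_{k-1}).$$
Each $V_k$ is an affine subspace. The order of the searches in (i) and (iii) shows that $y_k\in V_{k-1}$ and $x_k\in V_k$.

Hence the two ends of $d_k$, namely $x_{k-1}$ and $y_k$, are distinct points of $V_{k-1}$. The affine map $S_{d_k}$ sends them to the same point, so
$$\dim V_k<\dim V_{k-1}.$$
Therefore $V_n$ is the single point $x_n$. But $V_n$ contains $x^*$, which no search moves. So $x_n=x^*$.

For conjugacy, note that $d_k$ joins two points of $V_{k-1}$, so a move along $d_k$ does not leave $V_{k-1}$. Hence $V_k\subseteq V_{k-1}$. If $j<k$, both ends of $d_k$ therefore lie in $V_j$, where $d_j^Tg=0$. Subtracting the two equations gives $2\,d_j^TAd_k=0$. ∎

The conjugacy of $d_1,\dots,d_k$ uses only the first $k$ iterations, so it holds at each intermediate stage, as Powell asserts. It also does not use $x^*$, and this makes the existence of $x^*$ automatic. Indeed, if $D$ has columns $d_1,\dots,d_n$, then $D^TAD$ is diagonal with non-zero diagonal entries, so $A$ is non-singular.

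## 4. Searches that are not proper

The following two observations show that nothing has been lost by assuming proper searches instead of Powell's linear independence.

**A zero direction.** Suppose that the $n$ directions in step (i) are independent and that $d_k=0$. The steps taken in (i) sum to $d_k$, so each of them is zero. Then $g(x_{k-1})$ is orthogonal to $n$ independent directions, and $x_{k-1}$ is already stationary. For positive definite $A$ the theorem therefore gives the usual statement: if the directions of each iteration are independent, the minimum is reached in at most $n$ iterations.

**A line on which $f$ is constant.** One may wish to allow a search along such a line to stop anywhere. Suppose then only that each search along a direction $d$ stops at some point of its line where $d^Tg=0$, and let $V_k$ again be the set of all possible ends of searches along $d_1,\dots,d_k$ in turn. If $V_{k-1}$ is affine then, since it contains both ends of $d_k$, a move along $d_k$ stays within it. Hence
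$$V_k=\{x\in V_{k-1}: d_k^Tg(x)=0\},$$
which is again affine. Conjugacy follows as before. Also $g(x_n)$ is orthogonal to every $d_k$, so $x_n$ is stationary whenever $d_1,\dots,d_n$ are independent.

## 5. The procedure applied to a function of two variables

Table 1 shows two runs on $f(u,v)=u^2+uv+v^2$, whose minimum is at the origin.

**Table 1. The point reached after each search**

| Iteration | Direction | First run | Second run |
|---|---|---|---|
| 0 | — | $(-40,32)$ | $(-16,32)$ |
| 1 | $e_1$ | $(-16,32)$ | $(-16,32)$ |
| 1 | $e_2$ | $(-16,8)$ | $(-16,8)$ |
| 1 | $d_1$ | $(-4,-4)$ | $(-16,8)$ |
| 2 | $e_2$ | $(-4,2)$ | $(-16,8)$ |
| 2 | $d_1$ | $(-1,-1)$ | $(-16,8)$ |
| 2 | $d_2$ | $(0,0)$ | none, as $d_2=0$ |

In the first run $d_1=(24,-24)$, and $V_1$ is the line $u=v$. The last search merges two points of this line, $(-4,-4)$ and $(-1,-1)$. It must therefore collapse the whole line to one point, and that point is the origin.

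In the second run the first search makes no move, so $d_1$ is parallel to $e_2$. Then $d_2=0$, and the procedure stops short of the minimum. This is the kind of failure that Zangwill pointed out, and it shows that the proviso cannot be omitted.

## 6. Discussion

In Powell's proof, conjugacy has to be established first, and termination is deduced from it. Here termination is proved on its own, from three properties of the search along $d_k$: it is affine, it merges the two ends of $d_k$, and it fixes $x^*$. The values of $f$, the symmetry of $A$ and the independence of the directions play no part.

One can see that conjugacy has been removed from the argument by applying it to a linear system $Mx=r$ with $M$ non-singular and unsymmetric. Let a search along $d$ move along its line to the point where $d^T(Mx-r)=0$, and assume that $d^TMd\ne0$ for each direction used. The three properties persist, so the same proof shows that $x_n$ solves the system. Yet no function is being minimized, and the last paragraph of the proof gives $d_j^TMd_k=0$ only for $j<k$. Such one-sided conjugacy is itself well known (Stewart, 1973).

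The argument does rely on exact searches along $d_1,\dots,d_n$, and it gives no estimate of the effect of rounding errors or of a departure from quadratic form.

## References

BRENT, R. P. (1973). *Algorithms for Minimization without Derivatives*, Prentice-Hall.

HESTENES, M. R. (1980). *Conjugate Direction Methods in Optimization*, Springer.

HESTENES, M. R., and STIEFEL, E. (1952). "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, Vol. 49, p. 409.

KANEMITSU, H., MIYAKOSHI, M., and SHIMBO, M. (1982). "On Powell's method by means of parallel hyperplanes" (in Japanese), *Bulletin of the Faculty of Engineering, Hokkaido University*, No. 107, p. 95.

NOCEDAL, J., and WRIGHT, S. J. (2006). *Numerical Optimization*, second edition, Springer.

O'LEARY, D. P. (1995). "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optimization*, Vol. 5, p. 231.

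POWELL, M. J. D. (1964). "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *The Computer Journal*, Vol. 7, p. 155.

STEWART, G. W. (1973). "Conjugate direction methods for solving systems of linear equations," *Numerische Mathematik*, Vol. 21, p. 285.

VAVASIS, S. A. (2008). "A new secant method for unconstrained optimization," arXiv:0808.2316.

ZANGWILL, W. I. (1967). "Minimizing a function without calculating derivatives," *The Computer Journal*, Vol. 10, p. 293.
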